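# Lower Bounds for Fair Policy Iteration: Scaled Multiplicative Weights Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Abdulla and Bhatnagar suggest speeding up their multiplicative-weights policy iteration (SAMW) by rescaling the $Q$-values of each state to $[0,1]$. We find the worst-case cost of this scaling under exact policy evaluation, through a lower bound for a whole class of methods. Call a policy improvement method fair if, on some clock common to all states, a persistently better action is adopted within one tick, and only boundedly many switches can trigger one another in a tick. We construct discounted MDPs with $N$ two-action states and polynomial encoding length on which every such method, started from the uniform policy, has constant error for $2^{\Omega(N)}$ ticks. The discount factor is part of the input. We obtain three consequences: *a)* Scaled SAMW needs $2^{\Omega(N)}$ iterations under every annealing schedule, and $2^{2^{\Omega(N)}}$ under every bounded one. For the original schedule we also prove a doubly exponential upper bound. *b)* Every policy iteration rule that postpones no improving switch for more than $\Delta$ iterations needs $2^{\Omega(N/\Delta^2)}$ iterations, even if it knows the optimal policy. *c)* The Random-Edge simplex rule can need $2^{\Omega(\sqrt N)}$ pivots.**

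Keywords

Markov decision processes, policy iteration, multiplicative weights, advantage normalization, lower bounds.

## I. Introduction

Policy iteration solves a Markov decision process (MDP) by alternating evaluation and improvement. Abdulla and Bhatnagar [1], building on [2], replace the greedy improvement with a multiplicative-weights step in each state. When the critic is exact, their update is the one now called tabular natural policy gradient. With a constant step, its iteration count is polynomial in the effective horizon and the inverse accuracy [3].

It is remarked in [1, §III] that performance benefits from first stretching the $Q$-values of each state over $[0,1]$. This is an early form of advantage normalization. It lets a state whose actions differ very little learn as fast as any other, as in classical policy iteration.

We show that the scaled algorithm can be exponentially slower than the unscaled one. There are two reasons. First, a state that has been pushed the wrong way needs as much cumulative step size again to recover, so the algorithm performs policy iteration on a logarithmic clock. Second, moving all states at comparable speeds is itself an obstruction: *every* improvement method that does so can be made to run through a binary counter. The second fact is our main theorem.

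### A. Comparison with Earlier Bounds

- Exponential bounds are known for Howard's rule [4], [5], recently even on deterministic two-action MDPs [6], and for combinations of three classical pivot rules [7]. These results concern specified rules. Theorem 1 constrains only the timing of switches. The method may use randomized policies, unlimited memory and full knowledge of the MDP.
- The lower bound of [8] for policy mirror descent allows arbitrary step sizes, but covers a number of iterations linear in the number of states.
- Ordinary softmax policy gradient can be extremely slow because its gradients vanish [9]. The scaled algorithm always takes full-length steps. Its delay is closer to that of fictitious play [10].
- For Random-Edge, the bound of Friedmann, Hansen and Zwick [11] on linear programs is $2^{\Omega(N^{1/4})}$. Theorem 5 raises the exponent to $1/2$. On abstract cubes, which need not come from linear programs, $2^{\Omega(\sqrt{N\log N})}$ is known [12].

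We borrow three ideas. Cycles that are slow to close and can be kept open by distraction come from [13], [4], [11]. The sign-reversing counter comes from [14]. Circuits were simulated by MDPs in [15]. Our contribution is a gate and a counter that tolerate adversarial timing and mixed policies.

Section II describes the scaled algorithm and defines fairness. Section III gives the construction and the main theorem. Section IV applies it to scaled SAMW, and Section V to other rules. Section VI lists open questions.

## II. Framework and Description of Scaled SAMW

Consider a finite MDP with discount factor $\alpha$ and rewards in $[0,1-\alpha]$, so that values lie in $[0,1]$. The *error* of a randomized stationary policy $\phi$ is $\max_x(V^*(x)-V^\phi(x))$. Policy evaluation is exact throughout, which corresponds to the equilibrated critic of [1].

### A. Algorithm Scaled SAMW

- *Step 0 (Initialize):* Let $\phi^0$ be uniform, and choose numbers $\beta_i>1$.
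- *Step 1 (Critic):* Compute $Q^{\phi^i}$. In each state, map the $Q$-values affinely so that the smallest becomes $0$ and the largest $1$. Call the result $\tilde Q^i$, and use zeros if all are equal.
- *Step 2 (Actor):* Set $\phi^{i+1}(x,a)\propto\phi^i(x,a)\beta_i^{\tilde Q^i(x,a)}$ and return to Step 1.

Put $B_i=\sum_{j<i}\ln\beta_j$. The schedule of [1] is $\beta_i=1+(i+1)^{-0.6}$, for which $B_i=\Theta(i^{0.4})$.

With two actions, $0$ and $1$, write $p$ for the probability of action $1$. An action is *advised* if its $Q$-value is strictly the larger. Iteration $i$ then moves the log-odds by exactly $\ln\beta_i$ towards the advised action. The resulting delay is already visible over a finite horizon.

*Proposition 1:* For $T\ge2$ there is a deterministic $T$-stage MDP, with total reward in $[0,1]$, on which scaled SAMW has error at least $1/(16T)$ while $B_i<2^{T-2}$.

*Proof:* Number the states $T,\dots,1$ in order of visit. Action $1$ moves on, and earns $1$ on leaving state $1$. Action $0$ stops with reward $r_j$, where $r_1=0$ and $r_j=1-(2T-j)/(16T^2)$ for $j\ge2$. Let $t_j$ be the first iteration at which state $j$ is not advised to stop.

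At $t_2$ we have $p_1\ge1-1/(8T)$, so $B_{t_2}\ge\ln(2T)+1$. For $j\ge2$, state $j$ has value at least $r_{j+1}$ at $t_{j+1}$. This forces $t_j\le t_{j+1}$ and $p_j\ge1/(2T)$. Its log-odds are then at most $B_{t_{j+1}}-2B_{t_j}$, so $B_{t_j}-\ln(2T)$ at least doubles with $j$. Before $t_T$, the initial state has value at most $r_T$. □

### B. Fair Runs

A *run* is a sequence of policies that starts with $p\le1/2$ in every state and never lowers the probability of an advised action. Divide its iterations into *epochs* $[I_{e-1},I_e)$, where $0=I_0<I_1<\cdots$.

A state is *settled on $a$* at iteration $i$ if, for some $e$ with $I_e\le i$, action $a$ was advised throughout $[I_{e-1},i)$. A state *rests* at $i$ if it is settled on $0$, or if $0$ was advised at every iteration before $i$.

The states will be numbered. A *cascade* of length $c$ consists of iterations $i_0<\dots<i_c$ and consecutively numbered states $x_1,\dots,x_c$, in increasing or decreasing order, such that $x_j$ rests at $i_{j-1}$ and has $p\ge2/3$ at $i_j$.

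Given integers $n,\Lambda\ge2$ and $0<\zeta<1/3$, a run is *fair* if its first $2^n$ epochs can be chosen to satisfy the following.

*Assumption 1:* A state settled on an action gives it probability at least $1-\zeta$.

*Assumption 2:* Every cascade within $[I_{e-1},I_e]$ has length less than $\Lambda$. For $e=1$, length less than $\Lambda n$ suffices.

Thus a resting state has $p\le1/2$. A cascade within $E$ consecutive epochs has length less than $\Lambda E$, plus $\Lambda n$ if the first epoch is among them.

Some timing assumption is necessary. From any deterministic policy, improving switches to the actions of a fixed optimal policy reach optimality with at most one switch per state.

## III. Proposed Construction

Fix $n,\Lambda\ge2$ and an integer $D\ge1$. We take $D=\Lambda$ except in Theorem 5. Put
$$m=6\Lambda,\qquad J=31\Lambda D,\qquad\omega=4^{-m-2}.$$
There will be $N=O(\Lambda Dn)$ non-absorbing states. Let $K=8N$, $\tau=N^{-CN}$ and $\zeta=\tau^7$, where $C$ is a large absolute integer.

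The notation $O^*(\cdot)$ hides a factor $N^{cN}$, with $c$ absolute and independent of $C$. We write $v\approx v'$ if $|v-v'|=O^*(\tau^2)$, and $v\lesssim v'$ if $v\le v'+O^*(\tau^2)$.

We first describe a network, and turn it into an MDP in Lemma 1. Each state $x$ carries a *signal* $h_x$. Each action has a *target*, which is an affine function of the signals. Under a policy, $h_x$ is the expected target at $x$, and the action with the larger target is advised.

A **line** with input $u_0$ and reference $\rho$ is a sequence of states, called stages, with signals $u_1,u_2,\dots$. At stage $j$, action $0$ has target $0$ and action $1$ has target
$$w_j=4u_{j-1}-3\rho .$$
Hence $u_j=p_jw_j$. The last signal is the *output*. The line *fires* when its last stage ceases to be advised $0$.

A **gate** with input $z$ and control $b$ has members $1,\dots,L$, from left to right, with $L$ odd. Put
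$$c_j=n\,d_0K^{L+1-j}+bK^{j-L},$$
where $d_0$ is defined below. At member $j$, action $0$ has target $-\tau^4c_j$. Action $1$ has target $g=(\sum_lh_l+\tau^5z)/(L+\tau^5)$, the sum being over the members. Solving for $g$ gives
$$g=\frac{\tau^5z-\tau^4\sum_l(1-p_l)c_l}{\tau^5+\sum_l(1-p_l)}.\tag{1}$$

The network has the following parts. States within a line or gate are numbered consecutively.

- *Start line:* It has $\Lambda(n+1)$ stages, and input and reference $1$. Let $d_*$ be one minus its output.
- *Levels $k=n-1,\dots,1$:* Each has two *units*, labelled $+$ and $-$. A unit is a gate of $2J+1$ members followed by a line of $m$ stages. The gate has input $\pm(1-2d_{k+1})-\tau^{-2}d_*$ and control $d_0+\dots+d_{k-1}$. The line has input $g$ and reference $1$.
- *Level 0:* Its two units are just lines of $m$ stages. The $+$ line has input $1-2d_1$ and reference $1$. The $-$ line has input $d_1-d_*/\omega$ and reference $\omega+(1-\omega)d_1$.
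- *Top gate:* It has $2Jn+1$ members, input $1$ and control $d_0+\dots+d_{n-1}$.

Here $d_n=1$, and for $k<n$, $d_k$ is one minus the sum of the two outputs of level $k$.

The numbers $1-d_k$ will be the bits of a counter. A gate passes its input only when all its members play $1$. While a lower bit is zero, the members can switch only one after another, from the two ends inwards. The alternation of the lowest bit undoes this progress at each end in turn.

### A. Analysis of the Components

*Lemma 1:* There is an MDP with these $N$ states and two absorbing states in which, under every policy, the same actions are advised as in the network. Its data are rationals of $O(N\log N)$ bits. Under every policy, all signals are $O^*(\tau^{-2})$, and those of the start line are $O^*(1)$.

*Proof:* Treat each stage and each whole gate as a block, in the order listed above. Give the first block scale $8$, and each later block $200N$ times the previous scale, with an extra factor $\tau^{-2}$ on leaving the start line. As an exception, the top gate has scale $8$. Let $s_x$ be the scale of the block containing $x$.

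Each target at $x$ is $\lambda f$ plus $1-\lambda$ times the mean signal of the block. For action $1$ of a gate, $\lambda=\tau^5/(L+\tau^5)$ and $f=z$. Otherwise $\lambda=1$. Write $f/s_x=f_0+\sum_yf_yh_y/s_y$. Then
$$|f_0|\le1/8,\qquad\sum_y|f_y|\le1/(8N).$$
Indeed, for action $0$ of a gate both quantities are $O^*(\tau^2)$. Every other $f$ involves only earlier blocks, and the bounds follow from the ratios of the scales.

Set $1-\alpha=\tau^5/(8N)$, which is at most $\lambda/8$. Give the absorbing states rewards $\pm(1-\alpha)$, hence values $\pm1$. All other rewards are zero. The numbers
$$\mu_y=f_y+\frac{1-\sum_{y'}f_{y'}}{2N}$$
are nonnegative, with sum at most $9/16$. Put weight $\lambda\mu_y$ on each $y$, and spread a further weight $1-\lambda$ uniformly over the block of $x$. Out of a total weight $\alpha$, at least $\lambda/8$ remains. Split it between the absorbing states so that they contribute $\lambda f_0$. The weights divided by $\alpha$ are the transition probabilities.

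Let $\bar V$ be the mean value of the non-absorbing states, and define $h_x=s_x(V(x)-\bar V/2)$. Substitution gives
$$Q(x,a)=\bar V/2+(\text{target of }a)/s_x .$$
So these signals satisfy the network equations. Conversely, any solution of those equations yields a solution of the policy's Bellman equation, so it is unique. Also $|h_x|\le3s_x/2$. Finally, replace every reward $r$ by $(r+1-\alpha)/2$. This preserves advice and halves value differences. □

In particular, action $0$ of a gate always has target $\approx0$, and a line whose last stage is settled on $0$ has output $\approx0$. From now on we consider a fair run.

*Lemma 2:* A line with $\rho>0$ has the following properties.

a) If $u_0<3\rho/4$, every stage is advised $0$ and the output is at most $0$.

b) Both $u_j$ and $w_j$ are at most $\rho+4^j(u_0-\rho)_+$.

c) Call the line *tame* if all $w_j\le9\rho/8$. Suppose that all stages rest at iteration $s$, and the line is tame from $s$ up to its next firing. Then this interval contains a cascade through all stages but the last.

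d) Suppose that the line fires in epoch $e$, and $u_0\approx\rho\approx1$ from then on. Then its output $u$ satisfies $0\lesssim u\lesssim1$ from then on, and all stages are settled on $1$ by the end of epoch $e+2$.

*Proof:* Parts a) and b) follow by induction from $u_j\le\max(w_j,0)$ and $w_j-\rho=4(u_{j-1}-\rho)$.

For c), let $\sigma_j\ge s$ be the first iteration at which stage $j$ is not advised $0$. It rests up to and including $\sigma_j$. At $\sigma_{j+1}$ we have $u_j\ge3\rho/4$, so $p_j\ge2/3$ and $\sigma_j<\sigma_{j+1}$.

For d), suppose that $w_j$ never falls more than $\xi$ below an earlier value. Then $u_j$ never falls by more than $2\xi$. To see this, compare two iterations. If the earlier $w_j$ exceeds $\xi$, then $p_j$ does not decrease between them. If the later $w_j$ is below $-\xi$, then $p_j$ does not increase. In both cases $u_j$ falls by at most $\xi$. Otherwise the earlier $u_j$ is at most $\xi$ and the later one is at least $-\xi$.

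By induction, no $u_j$ or $w_j$ falls by more than $O^*(\tau^2)$ after the firing. At the firing, the output is nonnegative and all stages but the last have $w_j\gtrsim3/4$. These stages are therefore settled on $1$ by the end of epoch $e+1$. The last stage then has target $\approx1$, and settles in the next epoch. The upper bound on $u$ is b). □

By b), $d_*\ge0$, and a line with reference $1$ and input $\lesssim1$ is tame. The $-$ line of level $0$ is tame whenever $d_1\gtrsim0$, because
$$(u_0-\rho)_+\le\omega(d_1-1)_+\le2\omega\rho.\tag{2}$$

We also need a bound on how slowly a line advances.

**(P)** If $u_0\approx\rho\approx1$ for $D$ consecutive epochs, the initial segment of stages with $p\ge1-\zeta$ grows by at least $\Lambda$ stages, or fills the line.

For $D=\Lambda$ this follows from Assumption 1, since the segment and the stage after it are advised $1$.

Call a gate *guarded* if $d_0\gtrsim0$, $b\gtrsim0$, and one of two conditions holds: either $z\le-1/2$, or $b\ge1/4$ and $z\le O^*(1)$.

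*Lemma 3:* A gate has the following properties.

a) $\min(z,0)\lesssim g\lesssim\max(z,0)$. If some member rests, $g\approx0$. If all members are settled on $1$ and $z\approx1$, then $g\approx1$ and all are advised $1$.

b) If $d_0\approx b\approx0$, all members are advised $1$ when $z\approx1$, and $0$ when $z\approx-1$.

c) In a guarded gate, an interior member is advised $0$ if both its neighbours have $p<2/3$.

d) Let $z\approx1$ and $1\lesssim b\lesssim n$. If $d_0\approx1$, all members to the right of a resting member are advised $0$. If $d_0\approx0$, the same holds for those to its left.

*Proof:* Part a) follows from (1). By (1), the target of action $0$ at member $j$, minus $g$, has the sign of
$$F_j=\sum_l(1-p_l)(c_l-c_j)-\tau^5c_j-\tau z.\tag{3}$$
This gives b).

In c), replace $d_0$ and $b$ by their positive parts. In d), replace $d_0$ by $0$ or $1$, and move $b$ into $[1,n]$. These replacements change $F_j$ by $O^*(\tau^2)$ and make every $c_l$ nonnegative. In c) we have $c_{j-1}+c_{j+1}\ge Kc_j$. In d) the resting member $l$ has $c_l\ge Kc_j/2$. Either way $\sum_l(1-p_l)c_l\ge2Nc_j$, so
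$$F_j\ge bK^{-L}-\tau z-O^*(\tau^2)>0.\qquad\square$$

### B. Analysis of the Counter

Let $0\le r\le2^n-2$ have binary digits $r_k$, with $r_n=0$. At level $k$, the *active* unit is $+$ if $r_{k+1}=1$, and $-$ otherwise. The other unit is *idle*. An active unit is *on* if $r_k=1$, and *waiting* otherwise. The lowest waiting unit is *current*. The gates of the other waiting units, and the top gate, are *blocked*.

An iteration *displays* $r$ if:

- the start line and the on units are entirely settled on $1$;
- the last stage of the current line is settled on $0$;
- all other lines are entirely settled on $0$.

In that case $d_*=O^*(\tau^7)$. Working down the levels, $d_k\approx1-r_k$, active units have input $\approx1$, and idle gates have input $\approx-1$. By Lemmas 2a and 3a, the display persists until the current line fires, provided that each blocked gate keeps a resting member.

Let $t_0$ be the firing time of the start line. Let $t_{r+1}\ge t_r$ be the next firing time of the current line of $r$. *Round* $r$ is $[t_r,t_{r+1})$, and during it the words idle, current and blocked refer to $r$. Before $t_0$, only the top gate counts as blocked.

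Let $t^*$ be the first iteration at which the middle member of a blocked gate is not advised $0$, or $I_{2^n}$ if that is earlier. All assertions of the next lemma are restricted to iterations up to and including $t^*$.

*Lemma 4:* All members of a gate rest when it becomes blocked, and blocked gates are guarded. The time $t_0$ lies in one of the epochs $2,\dots,(n+1)D$. If $t_r$ lies in epoch $e$, then:

a) $t_{r+1}$ lies in one of the epochs $e+5,\dots,e+6D+4$;

b) every iteration from the start of epoch $e+4$ through $t_{r+1}$ displays $r$;

c) at $t_{r+1}$, the current gate, if there is one, is entirely settled on $1$, and the idle gates at lower levels are entirely settled on $0$.

*Proof:* We use induction on time. By the choice of $t^*$, the middle member of a blocked gate keeps resting. Hence its $g\approx0$, and any line it feeds is advised $0$. The current line has output $\approx0$ throughout its round.

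*Before $t_0$.* Here $d_*\ge1$. Suppose that all states of the levels have so far been advised $0$. Their gates have $g\approx0$. So the lines of levels $k\ge1$ are advised $0$, and $1\le d_k\le3\cdot4^m$. Both lines of level $0$ then have negative input and are advised $0$, and $1\le d_0=O^*(1)$. The gates of the levels have $z\le-\tau^{-2}/2$, so (3) advises their members $0$ again. The top gate is guarded.

Lemma 2c and Assumption 2 give $t_0>I_1$, and (P) gives the upper bound on $t_0$. At $t_0$, all states of the levels are therefore settled on $0$.

Next we check, for each kind of round, that blocked gates are guarded, the current line is tame, and the display is reached by the end of epoch $e+3$ if the round lasts that long.

*Round $0$.* All $d_k\approx1$. Idle units have input $\lesssim-1$, and waiting units have input $\lesssim1$. This gives guardedness and tameness. Lemma 2d, applied to the start line, gives the display.

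*Odd $r$.* The line that has just fired is at level $0$, and $t_r$ displays $r-1$. Working downwards, all higher levels keep their inputs and outputs. By Lemma 2d, $d_0\gtrsim0$ and the display is reached in time. Each blocked gate lies above the current level, so its control is $\gtrsim1$ and it is guarded. The current line is tame by Lemma 3a.

*Even $r>0$.* The line that has just fired is at a level $\nu\ge1$. Higher levels again keep their inputs and outputs. By c) for the previous round and Lemma 2d, $0\lesssim d_\nu\lesssim1$, and $d_\nu\approx0$ after epoch $e+2$.

Each level $k<\nu$ has an *old* unit, which was on and is now idle, and a *new* unit, which is now waiting. The new gates are blocked, and their members rest at $t_r$ by c) for the previous round. All new lines have output $\approx0$.

The old unit is $-$ at level $\nu-1$, and $+$ below it. Going down the levels, each old unit has input $\lesssim1$. Its output is then $\lesssim1$ by Lemmas 2b and 3a, using (2) if $\nu=1$. Hence every $d_k\gtrsim0$. In particular the current line, which is at level $0$, is tame. The same descent bounds all inputs by $O^*(1)$.

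Consider a new gate at level $k$ with input above $-1/2$. The old gate of that level has input $\lesssim1/2$, so $d_k\gtrsim1$ by Lemma 2a. The old unit of level $k-1$ then has input $\lesssim-1$, so $d_{k-1}\gtrsim1$. Thus new gates are guarded.

A blocked gate above level $\nu$ is guarded if $d_\nu\ge1/2$. Otherwise the old output at level $\nu-1$ is at most $0$ if $\nu\ge2$, and is $\lesssim1/2+\omega$ if $\nu=1$. In both cases the control is at least $1/4$.

After epoch $e+2$, Lemma 2a applies to all old lines simultaneously. They are settled on $0$ by the end of epoch $e+3$, which gives the display.

*End of a round.* All stages of the current line rest at $t_r$. Its firing requires a cascade of length $m-1\ge5\Lambda$, which does not fit in epochs $e,\dots,e+4$. This proves b) and the lower bound in a). During the display, every gate at or below the current level has $d_0\approx b\approx0$, so Lemma 3b gives c). After epoch $e+4$, the current line has input and reference $\approx1$. By (P) it fires within $6D$ further epochs. □

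*Lemma 5:* $t^*=I_{2^n}$.

*Proof:* Otherwise the middle member of a blocked gate is not advised $0$ at $t^*$. By Lemma 3c, one of its neighbours has $p\ge2/3$. Suppose it is the left one. The other case is the same, with even rounds in place of odd ones.

The left members are $1,\dots,M$, where $M=J$, or $M=Jn$ for the top gate. They all rest when the gate becomes blocked. By Lemmas 3d and 4b, they also rest at the end of epoch $e+4$ of each odd round in which it is blocked. Let $s\le t^*$ be the latest of these times. Let $\sigma_j\ge s$ be the first iteration at which member $j$ is not advised $0$, so that $\sigma_{M+1}=t^*$.

Suppose that member $j$ has $p\ge2/3$ at $\sigma_{j+1}$, as is true for $j=M$. Then $\sigma_j<\sigma_{j+1}$, so member $j+1$ still rests at $\sigma_j$. If $j>1$, Lemma 3c forces member $j-1$ to have $p\ge2/3$ at $\sigma_j$. By descending induction, $[s,t^*]$ contains a cascade of length $M$.

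If $s\ge t_0$, this interval lies within three consecutive rounds. These meet at most $3(6D+4)+1\le31D$ epochs, so every cascade in it is shorter than $J$. If $s<t_0$, the gate is the top gate and $t^*<t_2$. The interval then meets at most $(n+21)D$ epochs, and every cascade in it is shorter than $\Lambda n+\Lambda(n+21)D\le Jn$. Both cases are contradictions. □

*Theorem 1:* For all $n,\Lambda\ge2$ there is a discounted MDP with $N=O(\Lambda^2n)$ two-action states, two absorbing states and rational data of $O(N\log N)$ bits, together with a number $\zeta=N^{-O(N)}$, such that every run satisfying Assumptions 1 and 2 has error at least $1/20$ throughout its first $2^n$ epochs.

*Proof:* Take $D=\Lambda$. By Lemmas 4a and 5, the first $2^n$ epochs end before round $2^n-2$ does, and the middle member of the top gate rests throughout them. So the top gate has $g\approx0$, and its members have signals $\approx0$.

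Switch all these members to action $1$. Their signals become $1$, and no other signal changes, since no other target involves them. In the notation of Lemma 1, $\bar V=(2/N)\sum_xh_x/s_x$ increases. The value of each member therefore rises by at least $(1-O^*(\tau^2))/8>1/10$. The final normalization of rewards halves this. □

The proof uses $D=\Lambda$ only to obtain (P). It therefore applies, with $N=O(\Lambda Dn)$, to any fair run that satisfies (P).

## IV. Scaled SAMW with Discounted Rewards

*Theorem 2:* For all large $n$ there is a two-action discounted MDP, with $O(n)$ states and data of $O(n\log n)$ bits, with the following property. For every sequence $\beta_i>1$, even one chosen with knowledge of the MDP, scaled SAMW with exact evaluation has error below $1/20$ at iteration $i$ only if
$$i\ge2^n\qquad\text{and}\qquad B_i\ge4^{2^n-1}.$$

*Proof:* Use Theorem 1 with $\Lambda=5$. By altering the schedule after the iteration in question, we may assume $B_i\to\infty$. Let $I_1$ be the first $i$ with $B_i\ge2\ln(1/\zeta)$. Let $I_{e+1}$ be the first $i$ with $B_i\ge4B_{I_e}$.

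Log-odds at iteration $i$ never exceed $B_i$ in absolute value. If an action has been advised throughout $[I_{e-1},i)$, with $i\ge I_e$, its log-odds are at least
$$B_i-2B_{I_{e-1}}\ge B_i/2\ge\ln(1/\zeta).$$
This is Assumption 1.

Likewise, a state resting at $i$ has log-odds at most $-B_i/2$ for action $1$. Along a cascade, therefore,
$$B_{i_j}\ge\tfrac32B_{i_{j-1}}+\ln2 .$$
Since $(3/2)^4>4$, no epoch after the first contains a cascade of length $5$. Cascades in the first epoch have length $O(\log\log(1/\zeta))=O(\log n)<5n$. This is Assumption 2. Error below $1/20$ thus requires $i\ge I_{2^n}$, which gives both bounds. □

For bounded $\beta_i$, the iteration count is doubly exponential in $n$. On the same MDP, the unscaled algorithm with constant $\beta$ needs only $O(1/(1-\alpha))=2^{O(n\log n)}$ iterations [3]. The next result shows that two exponentials are the most that can occur under the schedule of [1].

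*Theorem 3:* Consider any discounted MDP with at most $A$ actions per state, and let $\beta_i\le2$. For $0<\varepsilon<1$, put $\xi=(1-\alpha)\varepsilon/4$ and $k=\lceil\ln(2/\varepsilon)/(1-\alpha)\rceil$. Scaled SAMW with exact evaluation has error at most $\varepsilon$ once
$$B_i\ge(3/\xi)^k\ln(A/\xi).$$

*Proof:* Exponential tilting does not lower the mean $Q$-value of a state. By policy improvement, all values and $Q$-values are therefore nondecreasing. Let $E_i$ denote the error, and suppose
$$B_{i'}\ge B_i+\frac{B_i+\ln(A/\xi)}{\xi}.$$
From iteration $i$ on, an optimal action $a^*$ at $x$ has $Q$-value at least $V^*(x)-\alpha E_i$. Suppose that at $i'$ an action $a$ has $Q$-value below $V^*(x)-\alpha E_i-\xi$. By monotonicity, it trailed $a^*$ by at least $\xi$ throughout $[i,i')$, and scaling does not reduce this gap. Hence
$$\ln\frac{\phi^{i'}(x,a)}{\phi^{i'}(x,a^*)}\le B_i-\xi(B_{i'}-B_i)\le\ln(\xi/A).$$
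Such actions have total probability at most $\xi$, so $E_{i'}\le\alpha E_i+2\xi$.

Apply this $k$ times, taking the first admissible $i'$ each time. The error becomes at most $\alpha^k+2\xi/(1-\alpha)\le\varepsilon$. Each application multiplies $\max(B_i,\ln(A/\xi))$ by at most $3/\xi$. □

Since $1/(1-\alpha)$ is at most exponential in the encoding length, this bound is doubly exponential for fixed $\varepsilon$.

## V. Other Improvement Rules

### A. Rules with Bounded Delay

A run has *delay* $\Delta$ if an action advised in $\Delta$ consecutive iterations has probability $1$ after them. Howard's rule has delay $1$.

*Theorem 4:* For $n\ge2$ and $\Delta\ge1$, there is a two-action discounted MDP with $O(\Delta^2n)$ states and polynomial encoding length on which every run of delay $\Delta$ has error at least $1/20$ for $2^n\Delta$ iterations. In particular, this holds from the uniform policy and from the all-$0$ policy.

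*Proof:* Take epochs of $\Delta$ iterations. Assumption 1 holds by definition, and a cascade within an epoch has length at most $\Delta$. Apply Theorem 1 with $\Lambda=\Delta+1$. □

Consequently, a policy iteration rule that is polynomial on all $N$-state MDPs must sometimes leave an improving action unadopted for $\Omega(\sqrt{N/\log N})$ consecutive iterations.

### B. Random-Edge

Random-Edge works with deterministic policies. At each step it switches one state, chosen uniformly from those whose other action is advised. It is the simplex rule of the same name applied to the linear program of the MDP [11].

*Theorem 5:* For all large $n$ there is a two-action discounted MDP, with $O(n^2)$ states and polynomial encoding length, on which Random-Edge started from the all-$0$ policy makes at least $2^n$ pivots with probability at least $1-2^{-n}$.

*Proof:* Use the construction with $\Lambda=24n$ and $D=12$. Give each state an independent Poisson clock of rate $1$. When its clock rings, a state adopts the advised action, if there is one. The resulting switches have the law of Random-Edge. Count every ring as an iteration, and let epochs be time intervals of length $4n$.

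Within the first $2^n$ epochs, we require three things.

- Each clock rings in each epoch. One such event fails with probability $e^{-4n}$.
- No $\Lambda$ consecutively numbered clocks ring in increasing or decreasing order within an epoch. One such event fails with probability $\Pr(\mathrm{Poisson}(4n)\ge24n)\le e^{-4n}$.
- Any $\Lambda$ consecutively numbered clocks ring in increasing order within any $D$ consecutive epochs. One such event fails with probability $\Pr(\mathrm{Poisson}(48n)<24n)\le e^{-6n}$.

Here ringing in order allows other rings in between. There are $O(n^22^n)$ events, so all hold with probability at least $1-2^{-n}$. They imply Assumption 1, Assumption 2 and (P), respectively. The policy is therefore suboptimal throughout $2^n$ epochs. Since every clock rings in every epoch, each epoch contains a pivot. □

## VI. Future Directions

Our results assume exact evaluation. It remains to extend Theorem 2 to the simulated critic of [1], whose early noise exceeds the margins of our construction. The construction also uses stochastic transitions, and we do not know whether fairness forces exponential time on deterministic MDPs. Finally, a delay of $N$ permits a short run, while Theorem 4 shows only that a delay of order $\sqrt{N/\log N}$ is necessary. The true threshold is open.

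## References

[1] M. S. Abdulla and S. Bhatnagar, "Solving MDPs using Two-timescale Simulated Annealing with Multiplicative Weights," in *Proc. American Control Conference*, 2007.

[2] H. S. Chang, M. C. Fu, and S. I. Marcus, "An Asymptotically Efficient Algorithm for Finite Horizon Stochastic Dynamic Programming Problems," in *Proc. IEEE CDC*, 2003.

[3] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift," *JMLR*, vol. 22, 2021.

[4] J. Fearnley, "Exponential Lower Bounds for Policy Iteration," in *Proc. ICALP*, 2010.

[5] R. Hollanders, J.-C. Delvenne, and R. M. Jungers, "The Complexity of Policy Iteration is Exponential for Discounted Markov Decision Processes," in *Proc. IEEE CDC*, 2012.

[6] H. Zhong and Y. Ye, "Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy," arXiv:2609.40147, 2026.

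[7] Y. Disser and N. Mosis, "A Unified Worst Case for Classical Simplex and Policy Iteration Pivot Rules," in *Proc. ISAAC*, 2023.

[8] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Optimal Convergence Rate for Exact Policy Mirror Descent in Discounted Markov Decision Processes," in *Proc. NeurIPS*, 2023.

[9] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax Policy Gradient Methods Can Take Exponential Time to Converge," arXiv:2102.11270, 2021.

[10] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, "Exponential Lower Bounds for Fictitious Play in Potential Games," in *Proc. NeurIPS*, 2023.

[11] O. Friedmann, T. D. Hansen, and U. Zwick, "Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm," in *Proc. STOC*, 2011.

[12] T. D. Hansen and U. Zwick, "Random-Edge Is Slower Than Random-Facet on Abstract Cubes," in *Proc. ICALP*, 2016.

[13] O. Friedmann, "An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It," in *Proc. LICS*, 2009.

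[14] V. Klee and G. J. Minty, "How Good Is the Simplex Algorithm?" in *Inequalities III*. Academic Press, 1972.

[15] J. Fearnley and R. Savani, "The Complexity of the Simplex Method," in *Proc. STOC*, 2015.
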